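# Rational posterior expectations and cubic natural exponential families

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hamza and Hassairi described the real cubic natural exponential families (NEFs) by the linearity of one particular posterior expectation, for particular priors and under conditions on the support. We remove these restrictions and replace linear functions by rational functions of any degree. A real NEF is cubic if and only if, for some prior, two estimands which are linearly independent modulo constants have posterior expectations that are asymptotically rational in the sample mean. We determine all such priors and estimands. For the mean, or a homographic function of it, one estimand is enough, apart from one explicit family of priors. Exact rationality characterizes the quadratic NEFs in the same way.

*Keywords:* natural exponential family, variance function, prior distribution, posterior expectation, Cayley–Bacharach theorem.

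## 1 Introduction and preliminaries

We begin with the notation needed to describe the problem. Let $\nu$ be a positive Radon measure on $\mathbb R$, not concentrated at one point, whose Laplace transform is finite on an interval with nonempty interior $\Theta$. For $\theta\in\Theta$ put
$$k(\theta)=\log\int e^{\theta x}\nu(dx),\qquad P_\theta(dx)=e^{\theta x-k(\theta)}\nu(dx).$$
The laws $P_\theta$ form the NEF $F$ generated by $\nu$. The mean $m=k'(\theta)$ is an analytic diffeomorphism of $\Theta$ onto an interval $M$, and we use $\theta$ and $m$ as two coordinates on the same parameter space. The variance function is defined by $V(m)=k''(\theta)$, so that
$$d\theta=\frac{dm}{V(m)},\qquad dk=\frac{m\,dm}{V(m)}.\tag{1}$$
We do not assume that $F$ is regular or steep.

The family is *quadratic* if $V$ is a polynomial of degree at most 2, and *cubic* if $V$ is a polynomial of degree at most 3. Morris [17] found the six quadratic types. Letac and Mora [14] found the six types of degree exactly 3, for all of which $M$ is a half line. The two classes are linked by linear transformations of the graph of $k$ (see [11]), and both have characterizations by orthogonality of polynomials [8, 12].

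They also have Bayesian characterizations. A *prior* is a probability $\pi$ on $\Theta$, and an *estimand* is a real function $\eta\in L^1(\pi)$. Given $\theta$, let $X_1,X_2,\dots$ be independent with law $P_\theta$, and write
$$S_n=X_1+\dots+X_n,\qquad \overline X_n=S_n/n,\qquad \widehat\eta_n=E(\eta(\theta)\mid X_1,\dots,X_n).$$
Diaconis and Ylvisaker [5] proved that in a regular NEF the *standard* priors $c\,e^{a\theta+bk}d\theta$ make $\widehat m_n$ linear in $\overline X_n$. Under conditions on the support of $\nu$, no other prior does so (see also [2]). Consonni and Veronese [3] proved, again under support conditions, that the priors $c\,e^{a\theta+bk}dm$ make $\widehat m_n$ linear only when $F$ is quadratic. For the Gaussian family it is also known that a polynomial posterior mean must be linear [1, 4].

Hamza and Hassairi [10] carried this approach over to cubic families. On the interval where $1+\beta m>0$ they introduce the priors
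$$\pi^\beta=c\,(1+\beta m)\,e^{a\theta+bk}d\theta,\qquad \widetilde\pi^\beta=c\,(1+\beta m)^{-2}e^{a\theta+bk}dm .\tag{2}$$
They sample from a NEF $F^\beta$ with natural parameter $\theta+\beta k(\theta)$, cumulant function $k(\theta)$ and mean $m/(1+\beta m)$. Their Theorem 2.5 relates the cubic property to the linearity, for all $n$, of the posterior expectation of $m/(1+\beta m)$. Its converse part requires support conditions. It also has to be read with the prior $\widetilde\pi^\beta$, as in [3], since $\pi^0$ gives linearity in every regular NEF. Their two other characterizations are an inclusion between the families (2) and the equation $V=(1+\beta m)^3e^{a\theta+bk+c}$ (see also [9]).

In these characterizations of $F$, the prior, the estimand and the linear form of the answer are all prescribed. Our purpose is to leave all three free. Let $I\subset\Theta$ be an open interval with $\pi(I)>0$, and let $J=k'(I)$.

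**Definition.** We say that $\widehat\eta$ is *asymptotically rational on $I$* if there are an integer $r\ge0$ and, for infinitely many $n$, real polynomials $A_n,B_n$ of degree at most $r$ with the following properties. The largest absolute value of their coefficients is 1, and along these $n$
$$E\Big(\big|A_n(\overline X_n)\,\widehat\eta_n-B_n(\overline X_n)\big|\,\mathbf 1_K(\overline X_n)\Big)=o\big(n^{-r(r+1)}\big)\tag{3}$$
for each compact $K\subset J$. We say that $\widehat\eta$ is *exactly rational* if $A_n(\overline X_n)\widehat\eta_n=B_n(\overline X_n)$ almost surely for these $n$.

Nothing is assumed about how the coefficients depend on $n$. We denote by $\mathcal R_I(\pi)$ the set of estimands $\eta$ for which $\widehat\eta$ is asymptotically rational on $I$, two of them being identified if they agree $\pi$-almost everywhere on $I$. It contains the constants, and it will turn out to be a vector space.

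We prove that $F$ is cubic if and only if $\dim\mathcal R_I(\pi)\ge3$ for some $\pi$ and $I$, and we then determine $\pi$ on $I$ and the whole space $\mathcal R_I(\pi)$ (Theorem 2.6). For a homographic function of $m$, a single estimand forces $F$ to be cubic unless the prior is of the type $\pi^\beta$ (Theorem 2.7). This gives the converse in [10] with rational functions in place of linear ones and with no support condition (Corollary 2.8). Exact rationality singles out the quadratic families (Theorem 2.9). The last section treats the inverse Gaussian family and shows that the dimension 3 cannot be lowered.

## 2 Main results

Our method is to place the prior on the graph of $k$, where rationality becomes a partial differential equation with constant coefficients. A similar passage from a divisibility property of a Fourier transform to an overdetermined boundary problem is classical for the Pompeiu problem [19]. We use two published theorems.

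**(EM)** (Ehrenpreis [6], Malgrange [15].) Let $\Omega\subset\mathbb R^2$ be open and convex, let $A_1,\dots,A_N$ be differential operators with constant coefficients, and let $v_1,\dots,v_N\in\mathcal D'(\Omega)$. Suppose that $\sum Q_iv_i=0$ for all constant coefficient operators $Q_i$ with $\sum Q_iA_i=0$. Then the system $A_iw=v_i$ has a solution $w\in\mathcal D'(\Omega)$.

**(CB)** (Cayley–Bacharach; a special case of [7, Theorem CB7].) If two complex projective plane curves of degree $r\ge2$ have no common component, every proper closed subscheme of their intersection imposes independent conditions on the forms of degree $2r-3$.

Let $\Omega=I\times\mathbb R$, with coordinates $(\theta,y)$. Put $\gamma(\theta)=(\theta,k(\theta))$, $\mathcal G=\gamma(I)$, and
$$s=-\partial/\partial\theta,\qquad t=\partial/\partial y .$$
For $u\in\mathcal D'(I)$, define $[u]\in\mathcal D'(\Omega)$ by $\langle[u],\varphi\rangle=\langle u,\varphi\circ\gamma\rangle$. A function $g$ on $I$ is identified with the measure $g\,d\theta$. A prime, or $\partial$, denotes differentiation in $\theta$ on $I$, and a dot denotes differentiation in $m$. The chain rule gives
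$$s[u]=t[mu]-[u'].\tag{4}$$
Thus the finite sums $\sum_jt^j[u_j]$ form a module $\mathcal D_{\mathcal G}$ over $\mathbb R[s,t]$. Such a sum determines the $u_j$, so it has a degree in $t$ and a leading term. Locally, every distribution supported by $\mathcal G$ has this form [13, Theorem 2.3.5].

A polynomial of degree $r$ can be written
$$A(s,t)=t^rp(s/t)+t^{r-1}q(s/t)+\text{terms of total degree at most }r-2 ,\tag{5}$$
and we call $p$ its *symbol*. By (4), $A$ sends $t^j[u]$ to $t^{j+r}[p(m)u]$ plus terms of lower degree. If $A\neq0$ and $Av=0$ with $v\in\mathcal D_{\mathcal G}$, then $v$ vanishes wherever $p(m)\ne0$. So $v$ has finite support, and the Fourier transform shows that $v=0$. Hence $\mathcal D_{\mathcal G}$ is torsion free and embeds in a vector space over $\mathbb R(s,t)$.

We call two nonzero real Radon measures $\sigma_1,\sigma_2$ on $I$ *commensurable* if $[\sigma_1]$ and $[\sigma_2]$ are proportional over $\mathbb R(s,t)$. Each commensurability class, together with $0$, is a real vector space.

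We need some elementary facts on the functions $\varphi_n(\theta)=E_\theta\,\varphi(\overline X_n)$. Statements of this kind are familiar in approximation theory [16].

**Lemma 2.1.** *(i) If $I'\subset I$ is an open interval and $K\subset k'(I')$ is compact, then $\sup_{\theta\in\Theta\setminus I'}P_\theta(\overline X_n\in K)=O(e^{-cn})$ for some $c>0$.*

*(ii) For $\varphi$ of polynomial growth, $(x\varphi)_n=(m+n^{-1}\partial)\varphi_n$.*

*(iii) For $\varphi\in C_c^\infty(\mathbb R)$, $\varphi_n$ tends to $\varphi(m)$ locally uniformly, together with all its derivatives.*

**Proof.** The law of $\overline X_n$ increases stochastically with $\theta$. So (i) follows from Chernoff's bound at two points of $I'$ whose means lie on either side of $K$. Differentiation under the integral gives (ii).

For (iii), fix $j$, let $\theta_0$ vary in a compact set, and put $m_0=k'(\theta_0)$. Write $\varphi=Q+R$, where $Q$ is the Taylor polynomial of degree $2j+1$ at $m_0$ and $|R(x)|\le C|x-m_0|^{2j+2}$. By (ii), $Q_n=Q(m+n^{-1}\partial)1$. Its $j$th derivative at $\theta_0$ is therefore that of $\varphi(m)$, up to $O(1/n)$. Moreover
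$$|R_n^{(j)}(\theta_0)|\le Cn^jE_{\theta_0}\big((1+|\overline X_n-m_0|)^j\,|\overline X_n-m_0|^{2j+2}\big)=O(1/n),$$
because $E_{\theta_0}|\overline X_n-m_0|^i=O(n^{-i/2})$ for every $i$. $\square$

The first proposition turns (3) into an exact algebraic relation. In particular, it shows that $\mathcal R_I(\pi)$ is a vector space.

**Proposition 2.2.** *$\widehat\eta$ is asymptotically rational on $I$ if and only if there are $A,B\in\mathbb R[s,t]$, $A\ne0$, such that*
$$A[\eta\pi]=B[\pi]\quad\text{on }\Omega.\tag{6}$$
*In that case $E\big(|A(S_n,n)\widehat\eta_n-B(S_n,n)|\,\mathbf 1_K(\overline X_n)\big)$ decreases exponentially in $n$ for each compact $K\subset J$.*

**Proof.** Assume (3), and let $T_\varepsilon=m-\varepsilon\partial$ act on $\mathcal D'(I)$. The $2r+2$ distributions
$$T_\varepsilon^j(\eta\pi),\qquad T_\varepsilon^j\pi\qquad(0\le j\le r)\tag{7}$$
are polynomials in $\varepsilon$ of degree at most $j$. Their coefficients span a finite dimensional space $\mathcal U$. Put
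$$u_n=A_n(T_{1/n})(\eta\pi)-B_n(T_{1/n})\pi\in\mathcal U.$$

Let $\varphi\in C_c^\infty(J)$. Choose $\chi\in C_c^\infty(I)$ equal to 1 on an open interval $I'$ with $\operatorname{supp}\varphi\subset k'(I')$. By Leibniz's rule and Lemma 2.1 (i) and (ii),
$$(m+n^{-1}\partial)^j(\chi\varphi_n)=\sum_{i=0}^j\binom ji n^{-i}\chi^{(i)}(x^{j-i}\varphi)_n=(x^j\varphi)_n+O(e^{-cn})$$
uniformly on $\Theta$. Since $m+n^{-1}\partial$ is the transpose of $T_{1/n}$, we get
$$\langle u_n,\chi\varphi_n\rangle=E\Big(\varphi(\overline X_n)\big(A_n(\overline X_n)\widehat\eta_n-B_n(\overline X_n)\big)\Big)+O(e^{-cn})=o(n^{-r(r+1)}).$$
Choose finitely many $\varphi$ for which the forms $u\mapsto\langle u,\varphi(m)\rangle$ are a basis of the dual of $\mathcal U$. By Lemma 2.1 (iii), the forms $u\mapsto\langle u,\chi\varphi_n\rangle$ converge to this basis. Therefore $u_n=o(n^{-r(r+1)})$ in $\mathcal U$.

Consider the matrix whose columns are the vectors (7), written in a basis of $\mathcal U$. Any minor of order $2r+2$ is a polynomial in $\varepsilon$ of degree at most $r(r+1)$. At $\varepsilon=1/n$, one column occurs in $u_n$ with coefficient $\pm1$. Replacing that column by $u_n$ shows that the minor is $o(\varepsilon^{r(r+1)})$ along our sequence, so it vanishes identically. Thus there are polynomials $\alpha_j,\beta_j$, not all zero, with
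$$\sum_j\alpha_j(\varepsilon)T_\varepsilon^j(\eta\pi)=\sum_j\beta_j(\varepsilon)T_\varepsilon^j\pi .$$
By (4), $s$ acts as $tT_{1/t}$. Substituting $\varepsilon=1/t$ and clearing denominators gives (6) with $(A,B)\neq(0,0)$. As $[\pi]\ne0$ and $\mathcal D_{\mathcal G}$ is torsion free, $A\neq0$.

Conversely, assume (6). Given $K$, choose $I'$ and $\chi$ as above with $K\subset k'(I')$, and apply (6) to the function $\chi(\theta)e^{S\theta-ny}$. Over $I'$, the transposes of $s$ and $t$ multiply this function by $S$ and $n$. Hence, for some $N$ and all $S\in nK$,
$$\Big|\int_\Theta\big(A(S,n)\eta-B(S,n)\big)e^{S\theta-nk}d\pi\Big|\le Cn^N\int_{\Theta\setminus I'}(1+|\eta|)\,e^{S\theta-nk}d\pi .$$
Integrating over $nK$ against $\nu^{*n}(dS)$ and using Lemma 2.1 (i) gives the exponential bound. The coefficients of $x\mapsto A(nx,n)$ are polynomials in $n$, not all zero. The bound therefore survives the normalization of the coefficients, and (3) holds. $\square$

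We next solve the relations (6). No smoothness of the measures is assumed. By an *exponential polynomial* we mean a finite sum of terms $Q(\theta,y)e^{a\theta+by}$, with $Q$ a complex polynomial and $a,b\in\mathbb C$.

**Proposition 2.3.** *Let $\sigma_1,\dots,\sigma_N$, $N\ge2$, be linearly independent commensurable measures on $I$. There are real polynomials $A_1,\dots,A_N$ without common factor, all of the same degree $r\ge1$, and an exponential polynomial $f\ne0$, such that:*

1. *$A_if=0$ for every $i$;*
2. *all derivatives of $f$ of order less than $r-1$ vanish on $\mathcal G$;*
3. *$\sigma_i=p_i(m)\,\phi\,d\theta$, where $p_i$ is the symbol of $A_i$ and $\phi=(t^{r-1}f)\circ\gamma$.*

**Proof.** Over $\mathbb R(s,t)$ we may write $[\sigma_i]=A_iv$, where the polynomials $A_i$ have no common factor. Then $\sum Q_iA_i=0$ implies $\sum Q_i[\sigma_i]=0$. By (EM), there is a real $w\in\mathcal D'(\Omega)$ with $A_iw=[\sigma_i]$ for all $i$.

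The ideal generated by the $A_i$ has finite codimension. It therefore contains a nonzero polynomial in $s$ alone and one in $t$ alone. Consequently $w$ is an exponential polynomial on each of the two components of $\Omega\setminus\mathcal G$, and these exponential polynomials are annihilated by the $A_i$. After subtracting the lower one,
$$w=fH+w_0 .$$
Here $H$ is the indicator of $\{y>k(\theta)\}$, $f$ is an exponential polynomial with $A_if=0$, and $w_0$ is supported by $\mathcal G$.

For a smooth function $g$ on $\Omega$,
$$t(gH)=(tg)H+[g\circ\gamma],\qquad s(gH)=(sg)H+[m\,(g\circ\gamma)].$$
If $f\ne0$, put $z=y-k(\theta)$ and write $f=\phi(\theta)z^h/h!+O(z^{h+1})$ with $\phi\not\equiv0$. Since $sz=m$ and $tz=1$,
$$(s^jt^{h-j}f)\circ\gamma=m^j\phi\qquad(0\le j\le h).\tag{8}$$
With $r_i=\deg A_i$, it follows that
$$A_i(fH)=\begin{cases}0&\text{if } r_i\le h,\\ t^{\,r_i-h-1}[p_i(m)\phi]+\text{terms of lower degree}&\text{if } r_i>h.\end{cases}\tag{9}$$

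Say that $r=r_1$ is the largest of the $r_i$. We have $r\ge1$ because the $\sigma_i$ are not proportional. The element $A_1w_0=[\sigma_1]-A_1(fH)$ has degree at most $r-1$, whereas $A_1$ raises degrees by $r$ wherever $p_1(m)\neq0$. So $w_0$ has finite support.

Outside that support, $A_1(fH)=[\sigma_1]$ has degree at most 0. By (9), either $f=0$ or $h\ge r-1$. In both cases $A_1(fH)$ is a measure, and hence so is $A_1w_0$. Near a point of its support, $w_0=R(s,t)\delta$ for a polynomial $R$ and a Dirac mass $\delta$. Then $A_1R$ must be constant, which forces $R=0$. Thus $w_0=0$.

Finally, $A_i(fH)=[\sigma_i]\neq0$ gives $f\ne0$ and $r_i>h\ge r-1$. Hence all the $r_i$ equal $r=h+1$, and (9) gives the third assertion. $\square$

The next proposition is the central step. Three commensurable measures make $V$ rational. If $V$ were not cubic, the analytic continuation of the graph of $k$ would have a cusp, at which $f$ would vanish to a higher order than (CB) allows.

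**Proposition 2.4.** *If there are three linearly independent commensurable measures on $I$, then $F$ is cubic. Moreover, in the notation of Proposition 2.3, $\phi'/\phi$ is a rational function of $m$.*

**Proof.** Apply Proposition 2.3 with $N=3$. The symbols $p_1,p_2,p_3$ are linearly independent, so $r\ge2$.

*Step 1: $V$ is rational.* In the coordinates $(\theta,z)$ we have $t=\partial_z$ and $s=mt-\partial_\theta$. Since $m'=V$,
$$s^j=m^jt^j-\Big(jm^{j-1}\partial_\theta+\tbinom j2m^{j-2}V\Big)t^{j-1}+\text{lower powers of }t .$$
Put $\phi_1=(t^rf)\circ\gamma$, and let $q_i$ be attached to $A_i$ by (5). As $t^jf$ vanishes on $z=0$ for $j<r-1$, the restriction of $A_if=0$ to $z=0$ reads
$$p_i(m)\,\phi_1-\dot p_i(m)\,\phi'-\tfrac12\ddot p_i(m)\,V\phi+q_i(m)\,\phi=0\qquad(i=1,2,3).$$
The Wronskian of $p_1,p_2,p_3$ is a nonzero polynomial. By Cramer's rule, $V$ and $\phi'/\phi$ are rational functions of $m$.

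*Step 2: a cusp.* Let $U$ be the Riemann sphere of the variable $m$, minus the poles of the two forms (1). Then $\gamma$ continues analytically along every path in $U$. The derivatives of the entire function $f$ of order less than $r-1$ vanish on each continuation.

Suppose that $F$ is not cubic. Then either $V$ has a pole $m_0\in\mathbb C$, or $V$ is a polynomial of degree at least 4. In the first case put $\tau=m-m_0$. In the second put $m_0=\infty$ and $\tau=1/m$. In both cases the two forms (1) vanish at $m_0$. Continue $\gamma$ to $m_0$. After an affine change of coordinates in $\mathbb C^2$, (1) gives
$$\gamma=\big(\tau^j+O(\tau^{j+1}),\ \tau^{j+1}+O(\tau^{j+2})\big)\qquad\text{with } j\ge2 .$$
The holomorphic germs vanishing on this branch are the multiples of an irreducible germ $\Phi$. Along the branch, a nonzero linear form has order $j$ or $j+1$ in $\tau$, while monomials of degree at least 2 have order at least $2j>j+1$. Hence $\Phi$ has no linear term.

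Write $f=\Phi^if_1$ with $\Phi\nmid f_1$. Choose a constant vector field $D$ such that $D\Phi$ has lower order than $\Phi$, so that $\Phi\nmid D\Phi$. Then
$$D^if\equiv i!\,(D\Phi)^if_1\not\equiv0\pmod\Phi .$$
Therefore $i\ge r-1$, and all derivatives of $f$ of order at most $2r-3$ vanish at the cusp.

*Step 3: the contradiction.* Replacing $A_2$ by a suitable $A_2+cA_3$, we may assume that $A_1$ and $A_2$ are coprime. The homogenizations $\widetilde A_1,\widetilde A_2,\widetilde A_3$ are linearly independent forms of degree $r$, and the first two are coprime. The ideal $(\widetilde A_1,\widetilde A_2)$ is saturated, being a complete intersection, and it does not contain $\widetilde A_3$. So the affine scheme defined by $A_1,A_2,A_3$ is a proper closed subscheme of $\{\widetilde A_1=\widetilde A_2=0\}$.

By (CB), every element of $\mathbb C[s,t]$ is congruent modulo $(A_1,A_2,A_3)$ to a polynomial of degree at most $2r-3$. Since $A_if=0$, every derivative of $f$ vanishes at the cusp. Thus $f=0$, which is impossible. $\square$

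We now describe the commensurability classes of a cubic family. Put
$$\begin{array}{lll}\ell=1,&\xi=m,&\text{if }\deg V\le2,\\[2pt] \ell=m-m_*,&\xi=1/(m-m_*),&\text{if }\deg V=3,\end{array}$$
where $m_*$ is a fixed real zero of $V$. The functions $1/\ell$, $m/\ell$ and $W=V/\ell^3$ are polynomials in $\xi$. For a nonzero real polynomial $P$ and real $a,b$, define
$$\sigma_{P,a,b}=P(\xi)\,\ell\,e^{a\theta+bk}d\theta .$$

**Proposition 2.5.** *Let $F$ be cubic.*

*(i) Each of three linearly independent commensurable measures on $I$ has the form $\sigma_{P,a,b}$.*

*(ii) The measures commensurable with $\sigma_{P,a,b}$ are exactly the $W^{-j}\sigma_{Q,a,b}$, with $j\ge0$ an integer and $Q$ a nonzero real polynomial.*

**Proof.** Count $\infty$ as a zero of $V$ of multiplicity $3-\deg V$. The set $U$ is then the complement of the zeros of $V$. In the coordinate $\xi$, it is $\{\xi\in\mathbb C:W\ne0\}$. A rational 1-form which is holomorphic on $U$, and has a pole of order at most $\mu$ at each zero of multiplicity $\mu$, can be written
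$$(a+bm)\,dm/V=a\,d\theta+b\,dk .$$
This applies to $dW/W$, whose poles are simple. We recover the equation of [10],
$$W=c_0\,e^{a_0\theta+b_0k}.\tag{10}$$

(i) Let $G=p_i(m)\phi/\ell$. By Proposition 2.4, $dG/G$ is a rational form with real coefficients. Since $\deg p_i\le r=h+1$, formula (8) gives exponential polynomials $f_1,f_2$ with
$$G=\frac1\ell\,(f_1\circ\gamma)+\frac m\ell\,(f_2\circ\gamma).\tag{11}$$
So $G$ continues holomorphically along every path in $U$. The poles of $dG/G$ in $U$ are therefore simple, with positive integer residues. Let $P(\xi)$ be the real monic polynomial with these zeros and multiplicities.

Let $\tau$ be a local coordinate at a zero of $V$ of multiplicity $\mu$. By (1) and (11), along every ray tending to $\tau=0$,
$$\log|G|\le C\big(|\tau|^{1-\mu}+|\log|\tau||\big).$$
A pole of $dG/G$ of order greater than $\mu$ would violate this bound on some ray. The poles of $dP/P$ are simple, and $\xi=\infty$ lies outside $U$. Hence $dG/G-dP/P=a\,d\theta+b\,dk$ with $a,b$ real. This proves (i).

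(ii) If $V=v_0+v_1m+v_2m^2$, then (4) gives, for $j\ge0$,
$$(t-jv_2)[m^{j+1}]=(s+jv_1)[m^j]+jv_0[m^{j-1}].$$
If $\deg V=3$ and $V=v_1\ell+v_2\ell^2+v_3\ell^3$, it gives, for $j\ge0$,
$$(s-m_*t-jv_1)[\xi^j]=(t+jv_2)[\xi^{j-1}]+jv_3[\xi^{j-2}].$$
In both formulas the last term is absent when $j=0$. By induction, all the $\sigma_{Q,0,0}$ are commensurable. Multiplication by $e^{a\theta+by}$ only shifts $s$ and $t$ by constants. So, for fixed $(a,b)$, all the $\sigma_{Q,a,b}$ are commensurable.

By (10), both $\sigma_{P,a,b}$ and $W^{-j}\sigma_{Q,a,b}$ have this form, with the exponents $(a-ja_0,\,b-jb_0)$. They are therefore commensurable.

Conversely, let $\sigma$ be commensurable with $\sigma_{P,a,b}$. Its class has infinite dimension, so $\sigma=\sigma_{P_1,a_1,b_1}$ by (i). By Proposition 2.3, the ratio of the two densities is rational in $m$. Thus $P_1(\xi)e^{(a_1-a)\theta+(b_1-b)k}$ is a rational function of $\xi$ without poles in $U$. It therefore equals some $Q(\xi)W^{-j}$. $\square$

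We can now give the first characterization.

**Theorem 2.6.** *A real NEF $F$ is cubic if and only if $\dim\mathcal R_I(\pi)\ge3$ for some prior $\pi$ and some interval $I$. More precisely:*

1. *If $\dim\mathcal R_I(\pi)\ge3$, then $F$ is cubic and $\pi=\sigma_{P,a,b}$ on $I$ for some $P,a,b$.*
2. *If $F$ is cubic and $\pi=\sigma_{P,a,b}$ on $I$, then $\mathcal R_I(\pi)$ consists of the estimands which agree on $I$ with a function*
$$\frac{Q(\xi)}{P(\xi)\,W^{j}},\qquad Q\text{ a real polynomial},\ j=0,1,2,\dots$$
*For these estimands the error in (3) can be made exponentially small.*

**Proof.** By Proposition 2.2, the map $\eta\mapsto\eta\pi$ sends linearly independent elements of $\mathcal R_I(\pi)$ to linearly independent measures commensurable with $\pi$. We may take the constant 1 as one of these elements. Assertion 1 then follows from Propositions 2.4 and 2.5 (i). Assertion 2 follows from Propositions 2.2 and 2.5 (ii).

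Finally, let $F$ be cubic. Take $I$ relatively compact in $\Theta$, and $\pi$ proportional to $\ell\,\mathbf 1_I\,d\theta$. This is possible because $\ell$ has no zero in $M$. Then $\mathcal R_I(\pi)$ contains every polynomial in $\xi$. $\square$

For estimands of the kind used in [3], [5] and [10], one posterior expectation is enough, because (4) supplies a third measure.

**Theorem 2.7.** *Let $\ell_1,\ell_2$ be linearly independent affine functions of $m$, with $\ell_2>0$ on $J$. Let $\pi$ be any prior whose restriction to $I$ is not concentrated at one point, and let $\eta$ be an estimand equal to $\ell_1/\ell_2$ on $I$. Then $\widehat\eta$ is asymptotically rational on $I$ if and only if one of the following holds:*

*(a) $\pi=c\,\ell_2\,e^{a\theta+bk}d\theta$ on $I$;*

*(b) $F$ is cubic and $\pi=P(\xi)\,\ell_2\,e^{a\theta+bk}d\theta$ on $I$, for some polynomial $P$.*

**Proof.** Put $\sigma=\pi/\ell_2$ on $I$. The measures $\sigma$ and $m\sigma$ are linearly independent and span the same real plane as $\pi$ and $\eta\pi$. By Proposition 2.2, $\widehat\eta$ is asymptotically rational on $I$ exactly when $\sigma$ and $m\sigma$ are commensurable.

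Suppose that they are. Proposition 2.3 gives $\sigma=g\,d\theta$ with $g$ analytic. If $g'$ is a linear combination of $g$ and $mg$, integration gives (a). Otherwise $g,mg,g'$ are linearly independent, and they are commensurable because $[g']=t[mg]-s[g]$. By Proposition 2.4, $F$ is cubic. The function $\ell g$ is a nonzero element of their span, so it belongs to a basis of that span. Proposition 2.5 (i) gives $\ell g\,d\theta=\sigma_{P,a,b}$, which is (b).

Conversely, let $g$ be the density of $\sigma$. In case (a), formula (4) gives $(s+a)[g]=(t-b)[mg]$. In case (b), both $g\,d\theta$ and $mg\,d\theta$ have the form $\sigma_{Q,a,b}$, since $1/\ell$ and $m/\ell$ are polynomials in $\xi$. They are commensurable by Proposition 2.5 (ii). $\square$

Taking $\ell_1=m$ and $\ell_2=1$, we see that **$F$ is cubic if and only if, on some interval, the posterior mean is asymptotically rational under a prior which is neither standard nor a point mass there.** Taking $\ell_2=1+\beta m$, the priors in (a) are the $\pi^\beta$. For the priors $\widetilde\pi^\beta$ we obtain the following.

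**Corollary 2.8.** *Let the prior be $\widetilde\pi^\beta$, and let the sample come from $F$, or from $F^\beta$ when this family exists. If the posterior expectation of $m/(1+\beta m)$ is asymptotically rational on some interval where $1+\beta m>0$, then $F$ is cubic.*

**Proof.** For samples from $F$, apply Theorem 2.7. Only case (a) needs attention. It says that $V/(1+\beta m)^3$ is proportional to some $e^{a_1\theta+b_1k}$. As in [10], this gives
$$(1+\beta m)\dot V-3\beta V=(a_1+b_1m)(1+\beta m).$$
Three more differentiations yield $(1+\beta m)V^{(4)}=0$.

For samples from $F^\beta$, put $\widetilde m=m/(1+\beta m)$. Since $d\widetilde m=(1+\beta m)^{-2}dm$, the prior is of the type $\widetilde\pi^0$ for $F^\beta$. By the first case, the variance function $V_\beta$ of $F^\beta$ is a polynomial of degree at most 3. The same then holds for $V(m)=(1+\beta m)^3V_\beta(\widetilde m)$. $\square$

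The last characterization shows that the error term in (3) is exactly what separates the Letac–Mora class from the Morris class.

**Theorem 2.9.** *Let $F$ be a real NEF.*

1. *$F$ is quadratic if and only if there are a prior $\pi$ and estimands $\eta_1,\eta_2$, with $1,\eta_1,\eta_2$ linearly independent in $L^1(\pi)$, whose posterior expectations are exactly rational.*
2. *Let $\pi$ be a prior which is not a point mass, with $m\in L^1(\pi)$. If $\widehat m$ is exactly rational, then either $\pi$ is standard, or $F$ is quadratic and $\pi=P(m)e^{a\theta+bk}d\theta$ for a polynomial $P$.*

**Proof.** If $F$ is quadratic, a standard prior with enough moments makes the posterior expectations of $m$ and $m^2$ polynomials in $\overline X_n$ of degree at most 2 [18, Section 5]. For the other assertions we apply Theorems 2.6 and 2.7 with $I=\Theta$. It remains to prove the following claim: if $\deg V=3$, $\pi=\sigma_{P,a,b}$ on $\Theta$, and $\eta\in L^1(\pi)$ is a nonconstant rational function of $m$, then $\widehat\eta$ is not exactly rational.

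By [14], $M$ is a half line, and we may suppose it unbounded above. By (1), $(\theta,k)$ has a finite limit $(\theta_*,k_*)$ as $m\to\infty$. The function $\tau=\sqrt{\theta_*-\theta}$ is an analytic coordinate at $m=\infty$, and $k_*-k=\kappa\tau+O(\tau^2)$ with $\kappa>0$.

After subtracting a constant, we may assume that $\eta$ has a zero or a pole at $\tau=0$. The densities of $\pi$ and $\eta\pi$ with respect to $d\tau$ are meromorphic and integrable near $0$, hence analytic. They vanish there to distinct orders $i$ and $j$.

Fix $n$ and let $S\to\infty$. Watson's lemma gives
$$\int e^{S\theta-nk}d\pi=c\,e^{S\theta_*-nk_*}S^{-(i+1)/2}\Big(1+(n\kappa+c_1)\,\rho_i\,S^{-1/2}+O(S^{-1})\Big).$$
Here $c\neq0$ and $c_1$ do not depend on $n$, and $\rho_i=\Gamma(\frac{i+2}2)/\Gamma(\frac{i+1}2)$. There is a similar expansion for $\eta\pi$. So the value of $\widehat\eta_n$ at $S_n=S$ is
$$c_2\,S^{(i-j)/2}\Big(1+\big(n\kappa(\rho_j-\rho_i)+c_3\big)S^{-1/2}+O(S^{-1})\Big),$$
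with $c_2\ne0$ and $c_3$ independent of $n$.

By the strict log-convexity of $\Gamma$, $\rho_j\ne\rho_i$. The coefficient of $S^{-1/2}$ therefore vanishes for at most one $n$. A nonzero rational function has an expansion $CS^{N}(1+O(S^{-1}))$. For every other $n$, no rational function can agree with $\widehat\eta_n$ on a set which is unbounded above. Since $S_n$ is not almost surely bounded above, the claim follows. $\square$

## 3 Examples

**The inverse Gaussian family.** Here $k(\theta)=-\sqrt{-2\theta}$ for $\theta<0$, and $V(m)=m^3$. Thus
$$\ell=m,\qquad \xi=1/m,\qquad W=1,\qquad \theta=-\xi^2/2,\qquad k=-\xi .$$
The priors of Theorem 2.6 are the probabilities $P(\xi)e^{-a\xi^2/2-b\xi}d\xi$ on $\xi>0$. The standard ones are those for which $P$ is proportional to $\xi$.

Take the nonstandard prior proportional to $\xi^2e^{-\xi^2/2}d\xi$. Put $Z=S_n+1$ and
$$L_j=\int_0^\infty\xi^je^{-Z\xi^2/2+n\xi}d\xi .$$
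Integration by parts gives $ZL_1=nL_0+1$ and $ZL_2=nL_1+L_0$. Hence
$$\widehat m_n=\frac{L_1}{L_2}=\frac{n(S_n+1)}{n^2+S_n+1}+\frac1{(n^2+S_n+1)L_2}.$$
The first term is rational and not linear. The second is exponentially small when $\overline X_n$ stays in a compact subset of $(0,\infty)$, in agreement with Theorem 2.7. By Theorem 2.9, $\widehat m$ is not exactly rational.

The same boundary term occurs in the example of [10]. There $F^1$ is Gaussian, but the prior is carried by the half line $m/(1+m)<1$. The posterior expectation of $m/(1+m)$ is then less than 1, so the linear formula given for it holds asymptotically rather than exactly.

**One estimand is not enough in general.** The function $k(\theta)=-1/\theta$, $\theta<0$, generates a compound Poisson family with $m=\theta^{-2}$ and $V(m)=2m^{3/2}$. Put $v=-\theta$, fix an integer $j\ge2$, and take the prior proportional to $v^{j-1}e^{-v-1/v}dv$. The posterior density is proportional to
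$$v^{j-1}e^{-(S_n+1)v-(n+1)/v}.$$
The substitution $v\mapsto (n+1)/((S_n+1)v)$ preserves the exponential factor and gives
$$E(m^j\mid X_1,\dots,X_n)=\Big(\frac{S_n+1}{n+1}\Big)^j .$$
This posterior expectation is exactly rational, although the prior is not standard and the family is not cubic. So the dimension 3 in Theorem 2.6 cannot be lowered, even for nonstandard priors, and Theorem 2.7 does not extend to arbitrary rational functions of $m$.
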